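# Density Estimation in the Uniform Norm: A Short Proof of the Exact Constant

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Korostelev and Nussbaum on the exact asymptotic minimax risk in the uniform norm, for a Hölder class of densities on the unit interval. One argument covers every exponent $\beta>0$ and every continuous nondecreasing loss of at most exponential growth. For the upper bound, a Lipschitz extension formula applied to a piecewise polynomial estimator replaces the optimal kernel. The lower bound follows from Chebyshev's inequality for a Poisson sample.

## 1 Introduction

The first exact minimax constant for sup-norm loss is due to Korostelev [5], who treated Gaussian regression with Hölder exponent $\beta\le 1$. It is a counterpart of Pinsker's constant [12] for quadratic loss. For white noise and general $\beta$, Donoho [1] expressed the constant through a problem of optimal recovery. Korostelev and Nussbaum [6] reached the density model by two routes. For $\beta>1/2$ they transferred the Gaussian result by the asymptotic equivalence theorem of [11], and for $\beta\le1$ they worked directly with the sample. Their later article [7], which covers all $\beta>0$, is the closest earlier work. This note gives an elementary proof of their result that relies on none of these theorems.

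Fix $\beta>0$, $L>0$ and $0\le b<1$. Write $\beta=m+\alpha$ with $m$ an integer and $0<\alpha\le1$. For a function $g$ on an interval $I$, let $\|g\|_I$ be its norm in $L_2(I)$, and put

$$[g]_I=\sup_{x\ne y\in I}\frac{|g^{(m)}(x)-g^{(m)}(y)|}{|x-y|^{\alpha}},$$

with $[g]_I=\infty$ if $g\notin C^m(I)$. When $I$ is the whole domain of $g$ we write $\|g\|_2$ and $[g]$. The supremum of $|g|$ is $\|g\|_\infty$. The observations $X_1,\dots,X_n$ are independent, with a common density in

$$\Sigma=\Big\{f:[0,1]\to[b,\infty)\ :\ \int_0^1 f=1,\ [f]\le L\Big\}.$$

Probability and expectation under $f$ are $P_f$ and $E_f$. A *loss function* is a continuous nondecreasing $w$ on $[0,\infty)$ with $w(0)=0$ and $w(u)\le\gamma e^{\gamma u}$ for some $\gamma>0$. This includes the bounded losses of [6] and all powers. The minimax risk is

$$r_n=\inf_{\hat f_n}\sup_{f\in\Sigma}E_f\,w\big(\psi_n^{-1}\|\hat f_n-f\|_\infty\big),\qquad \psi_n=\Big(\frac{\log n}{n}\Big)^{\beta/(2\beta+1)},\tag{1}$$

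where the infimum runs over all estimators. Its limit involves the two numbers

$$B=\sup_{f\in\Sigma}\|f\|_\infty,\qquad A=\sup\{g(0)\ :\ g:\mathbb R\to\mathbb R,\ \|g\|_2\le1,\ [g]\le1\}.\tag{2}$$

Both are positive, and both are finite by (5) below.

**Theorem 1.** *For all $\beta>0$, $L>0$, $0\le b<1$ and every loss function $w$,*

$$\lim_{n\to\infty}r_n=w(C),\qquad C=A\Big(\frac{2BL^{1/\beta}}{2\beta+1}\Big)^{\beta/(2\beta+1)}.\tag{3}$$

**Remark.** Let $\beta\le1$. If $[g]\le1$ and $g(0)=t>0$, then $|g(x)|\ge(t-|x|^\beta)_+$. This minorant has seminorm $1$ and squared $L_2$-norm $4\beta^2t^{2+1/\beta}/((\beta+1)(2\beta+1))$. Setting the norm equal to $1$ determines $A$ and gives $C=(BL^{1/\beta}(\beta+1)/(2\beta^2))^{\beta/(2\beta+1)}$. Thus (3) contains both Theorem 1 and Theorem 3 of [6].

The established way to attain the constant uses a kernel built from the extremal function in (2). For general $\beta$ this calls for the duality theory of optimal recovery, properties of the extremal function such as compact support (Leonov [8]), a correction at the endpoints, and control of the error between grid points. Gaïffas [2] carries out this program in regression.

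Here we need no kernel and no duality, and we never use that the supremum defining $A$ is attained. A single cutoff estimate (Section 2) supplies everything required about $A$, for both bounds. The upper bound (Section 3) then rests on the triangle inequality and one Chernoff bound. The price is that the estimator is nonlinear. In the lower bound (Section 4), an exact product formula replaces the approximation of the joint likelihood and the conditioning on cell counts used in [6].

Several ingredients are borrowed. The scaling argument for (6) is standard in optimal recovery, as is the halving of the error by centering; see [1] and [10]. Formula (9) is McShane's extension formula [9], shifted by a constant. Combining a norm over windows with an interpolation inequality is an idea of Nemirovski, developed for convergence rates in [3]. The use of many separated bumps goes back to [5], and Poissonization is classical. From [6] we take the choice of a base density that is flat near its maximum, and the observation that the edges are too short to affect the constant.

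## 2 Localization of the Optimal Recovery Problem

The letter $c$ denotes positive constants depending only on $\beta$. If $T$ is the Taylor polynomial of degree $m$ of $g$ at a point of a bounded interval $I$, then

$$\sup_I|g^{(i)}-T^{(i)}|\le[g]_I\,|I|^{\beta-i},\qquad 0\le i\le m.\tag{4}$$

All norms on the polynomials of degree at most $m$ are equivalent. Hence, for $|I|=1$,

$$\max_{i\le m}\sup_I|g^{(i)}|\le c\Big(\int_I|g|+[g]_I\Big)\le c\big(\|g\|_I+[g]_I\big).\tag{5}$$

In particular $A$ and $B$ are finite, and $\Sigma$ is equicontinuous.

**Proposition 1.** *Let $\varepsilon>0$.*

(a) *There are an integer $R\ge1$ and numbers $\lambda,\mu>0$ with $\lambda+\mu\le A+\varepsilon$ such that every function $g$ on $I=[-R,R]$ with $[g]_I<\infty$ satisfies*
$$|g(0)|\le\lambda\|g\|_I+\mu[g]_I.$$

(b) *There is a compactly supported $g$ on $\mathbb R$ with $\|g\|_2<1$, $[g]<1$ and $g(0)>A-\varepsilon$.*

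**Proof.** Put $q=1/(2\beta+1)$ and $p=1-q$. If $g\in L_2(\mathbb R)$ and $[g]<\infty$, then

$$|g(0)|\le A\|g\|_2^p\,[g]^q\le A\big(p\|g\|_2+q[g]\big).\tag{6}$$

Indeed, since $p/2=\beta q$, the first inequality is invariant under dilations and scalar multiples. For $g\ne0$ these reduce it to the case $\|g\|_2=[g]=1$, where it holds by (2). The second is the inequality between the geometric and arithmetic means.

Fix a smooth $\chi:\mathbb R\to[0,1]$ with support in $(-1,1)$ and $\chi(0)=1$. For $g$ on $I=[-R,R]$, put $g_R(x)=g(x)\chi(x/R)$, extended by zero, and $S=\|g\|_I+[g]_I$. We claim that

$$g_R(0)=g(0),\qquad \|g_R\|_2\le\|g\|_I,\qquad [g_R]\le[g]_I+cR^{-\alpha}S.\tag{7}$$

Only the last assertion needs proof. By (5), the functions $g,\dots,g^{(m)}$ are bounded by $cS$ on $I$. Those of order below $m$ are therefore also Lipschitz with constant $cS$, and so have $\alpha$-Hölder constant at most $2cS$. Now

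$$g_R^{(m)}(x)=\sum_{i=0}^m\binom mi R^{-i}g^{(m-i)}(x)\,\chi^{(i)}(x/R).$$

The $\alpha$-Hölder constant $H$ obeys $H(uv)\le H(u)\|v\|_\infty+\|u\|_\infty H(v)$. So the term $i=0$ contributes at most $[g]_I+cR^{-\alpha}S$, and each other term at most $cS/R$. Extension by zero does not increase the constant, because $g_R$ vanishes near $\pm R$. This proves (7).

Applying (6) to $g_R$ gives (a) with $\lambda=A(p+cR^{-\alpha})$, $\mu=A(q+cR^{-\alpha})$ and $R$ large. For (b), take a nearly extremal function in (2) and multiply it by a number slightly below $1$, so that all three strict inequalities hold. By (7) they persist after a cutoff with large $R$. ∎

Both risk bounds use the same bandwidth $h$, amplitude $a$ and logarithmic factor $\ell$:

$$\frac1h=\bigg\lceil\Big(\frac{(2\beta+1)L^2n}{2B\log n}\Big)^{1/(2\beta+1)}\bigg\rceil,\qquad a=Lh^\beta,\qquad \ell=\log\frac1h .$$

As $n\to\infty$ we have $a\to0$, $\ell\sim(\log n)/(2\beta+1)$ and

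$$na^2h\sim2B\ell,\qquad Aa\sim C\psi_n.\tag{8}$$

## 3 The Upper Bound by Lipschitz Extension

Fix $0<\varepsilon<1$, take $R,\lambda,\mu$ from Proposition 1(a), and let $n$ be large. Introduce the windows $W_j=[jh,(j+2R+1)h]$ for $0\le j\le j_*=1/h-2R-1$. There are at most $e^\ell$ of them. On $L_2[0,1]$ define the norm

$$\|v\|_*=h^{-1/2}\max_j\|v\|_{W_j}$$

and the map

$$(\Phi v)(x)=\mu a+\inf_{u\in\Sigma}\big\{u(x)+\lambda\|u-v\|_*\big\}.\tag{9}$$

Since $\Sigma$ is equicontinuous, $\Phi$ takes values in $C[0,1]$. It is Lipschitz, hence measurable.

**Lemma 1.** *For $f\in\Sigma$, $v\in L_2[0,1]$ and $Rh\le x\le1-Rh$,*
$$|(\Phi v)(x)-f(x)|\le\mu a+\lambda\|v-f\|_*.$$

**Proof.** The choice $u=f$ in (9) bounds the difference from above. For the other direction, let $u\in\Sigma$. The function $t\mapsto(f-u)(x+ht)$ has seminorm at most $2a$ on $[-R,R]$, and $[x-Rh,x+Rh]$ lies in a window. Proposition 1(a) gives

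$$f(x)-u(x)\le2\mu a+\lambda\|u-f\|_*\le2\mu a+\lambda\|u-v\|_*+\lambda\|v-f\|_*.$$

Rearranging and taking the infimum over $u$ yields $(\Phi v)(x)\ge f(x)-\mu a-\lambda\|v-f\|_*$. ∎

It remains to estimate $f$ with error about $a$ in the norm $\|\cdot\|_*$. Divide $[0,1]$ into bins of length $h/k$, where the integer $k$ is chosen below. Let $V$ be the space of functions that are polynomials of degree at most $m$ on each bin, and let $\Pi$ be the orthogonal projection of $L_2[0,1]$ onto $V$. The projection estimator $\tilde f\in V$ is defined by

$$\langle\tilde f,v\rangle=\frac1n\sum_{i=1}^nv(X_i)\qquad\text{for all }v\in V.$$

By equivalence of norms and scaling, on each bin $\Delta$,

$$\sup_\Delta|v|\le c\,(k/h)^{1/2}\|v\|_\Delta,\qquad v\in V.\tag{10}$$

Since $\Pi$ is a contraction of $L_2(\Delta)$ on each bin, (10) implies $\|\Pi u\|_\infty\le c\|u\|_\infty$. Also $\Pi$ fixes the piecewise Taylor polynomial of $f$, so (4) gives $\|\Pi f-f\|_\infty\le cak^{-\beta}$ for $f\in\Sigma$. As $\|\cdot\|_*\le\sqrt{2R+1}\,\|\cdot\|_\infty$, we can fix $k$, independent of $n$ and $f$, so that

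$$\|\Pi f-f\|_\infty\le\varepsilon a,\qquad\|\Pi f-f\|_*\le\varepsilon a.$$

Our estimator is

$$f_n^*=\Phi\tilde f\ \text{ on }[Rh,1-Rh],\qquad f_n^*=\tilde f\ \text{ elsewhere}.$$

Put $Z_j=\|\tilde f-\Pi f\|_{W_j}/(a\sqrt h)$. Lemma 1 in the interior and (10) at the two edges give

$$\frac{\|f_n^*-f\|_\infty}{a}\le\max\Big\{\mu+\lambda\varepsilon+\lambda\max_jZ_j,\ \ \varepsilon+c\sqrt k\,\max(Z_0,Z_{j_*})\Big\}.\tag{11}$$

**Lemma 2.** *There is a constant $K\ge1$ such that for all large $n$, simultaneously for all $f\in\Sigma$, $0\le j\le j_*$, $t>0$ and $0\le s\le2\ell$,*
$$P_f\big(Z_j>(1+\varepsilon)t\big)\le K\exp\Big(-st+\frac{(1+\varepsilon)s^2}{4\ell}\Big).$$

**Proof.** The elements of $V$ that vanish outside $W_j$ form a Euclidean space of the fixed dimension $(m+1)(2R+1)k$. Its unit sphere has an $\varepsilon/(1+\varepsilon)$-net $U$ whose cardinality $K$ does not depend on $n$ or $j$. Every $z$ in this space satisfies $\|z\|_2\le(1+\varepsilon)\max_{v\in U}\langle z,v\rangle$. Thus

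$$Z_j\le(1+\varepsilon)\max_{v\in U}\sum_{i=1}^nY_i(v),\qquad Y_i(v)=\frac{v(X_i)-E_fv(X_i)}{na\sqrt h}.$$

For fixed $v\in U$ the variables $Y_i=Y_i(v)$ are independent and centered. By $f\le B$, (8) and (10),

$$\sum_iE_fY_i^2\le\frac B{na^2h}\sim\frac1{2\ell},\qquad |sY_i|\le\frac{4c\sqrt k\,\ell}{nah}=O(a)\to0.$$

Since $e^y=1+y+(1+o(1))y^2/2$ as $y\to0$, we get $E_f\exp(s\sum_iY_i)\le\exp((1+\varepsilon)s^2/(4\ell))$ for large $n$, uniformly in $f,j,v,s$. Apply Markov's inequality and sum over $U$. ∎

**Proof of Theorem 1: the upper bound.** Let $y>0$. Use Lemma 2 with $s=2\ell$, $t=1+\varepsilon+y$ for all the windows, and with $s=\sqrt\ell$, $t=y$ for the two outer ones. This gives

$$P_f\Big(\max_jZ_j>(1+\varepsilon)(1+\varepsilon+y)\Big)\le Ke^{-2\ell y},$$

$$P_f\big(\max(Z_0,Z_{j_*})>(1+\varepsilon)y\big)\le4Ke^{-y\sqrt\ell}.$$

Put $A_\varepsilon=(A+\varepsilon)(1+4\varepsilon)$ and $D=2\max(\lambda,c\sqrt k)$. By (11),

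$$\sup_{f\in\Sigma}P_f\big(\|f_n^*-f\|_\infty>a(A_\varepsilon+Dy)\big)\le5Ke^{-y\sqrt\ell},\qquad y>0.$$

So $\|f_n^*-f\|_\infty/a$ is stochastically smaller than $A_\varepsilon+D(\xi+\log5K)/\sqrt\ell$, where $\xi$ is a standard exponential variable. Hence

$$r_n\le E\,w\Big(\frac a{\psi_n}\Big(A_\varepsilon+\frac{D(\xi+\log5K)}{\sqrt\ell}\Big)\Big)\longrightarrow w(CA_\varepsilon/A).$$

The limit follows from (8) and dominated convergence, since for large $n$ the integrand is at most a constant times $e^{\xi/2}$. Letting $\varepsilon\to0$ gives $\limsup r_n\le w(C)$. ∎

## 4 The Lower Bound by Poisson Sampling

Fix $0<\varepsilon<A$, take $g$ from Proposition 1(b), and choose $0<\theta<1$ with $\|g\|_2^2<\theta^3$. We first find a density that comes close to the height $B$ and leaves room for perturbations.

**Lemma 3.** *There are a density $f_0$ and an interval $J\subset[0,1]$ of positive length such that $[f_0]<L$, $\min f_0>b$, $f_0>\theta B$ on $J$, and $f_0^{(m)}$ is constant on $J$.*

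**Proof.** Choose $f\in\Sigma$ and $x_0\in[0,1)$ with $f(x_0)>\theta B$. After mixing $f$ with a small proportion of the uniform density, we also have $[f]<L$ and $\min f>b$.

For small $\delta>0$ let $J=[x_0,x_0+\delta]$, and let $\tau(x)$ be the Lebesgue measure of $[0,x]\setminus J$. The map $\tau$ is $1$-Lipschitz, is constant on $J$, and satisfies $|\tau(x)-x|\le\delta$. Define $F$ by

$$F^{(m)}=f^{(m)}\circ\tau,\qquad F^{(i)}(0)=f^{(i)}(0)\quad(0\le i<m).$$

Then $[F]\le[f]$ and $\|F-f\|_\infty\le L\delta^\alpha$. For small $\delta$, the density $f_0=F/\int F$ has all the required properties. ∎

Let $g$ be supported in $[-\rho,\rho]$, and fix $d>2\rho$ so large that $2\|g^{(m)}\|_\infty\le[g](d-2\rho)^\alpha$. Let $x_*$ be the midpoint of $J$ and $M=\lceil1/(h\ell)\rceil$. For $1\le j\le M$ and $\sigma\in\{-1,1\}^M$ put

$$x_j=x_*+jdh,\qquad\phi_j(x)=a\,g\Big(\frac{x-x_j}h\Big),\qquad f_\sigma=f_0+\sum_{j=1}^M\sigma_j\phi_j,\qquad\bar f_\sigma=\frac{f_\sigma}{\int f_\sigma}.$$

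The supports of the $\phi_j$ are disjoint. Since $Mh\to0$, they lie in the middle third of $J$ for large $n$. All estimates below are uniform in $j$ and $\sigma$.

**Lemma 4.** *For large $n$, all $\bar f_\sigma$ belong to $\Sigma$, and $\|\bar f_\sigma-\bar f_{\sigma'}\|_\infty>2(A-\varepsilon)a$ whenever $\sigma\ne\sigma'$.*

**Proof.** Let $\phi=\sum_j\sigma_j\phi_j$. Each bump has seminorm $L[g]$, different supports are at least $(d-2\rho)h$ apart, and $|\phi^{(m)}|\le Lh^\alpha\|g^{(m)}\|_\infty$. The choice of $d$ therefore gives $[\phi]\le L[g]$.

Consider the Hölder quotient of $f_\sigma^{(m)}$ at two points. If both lie in $J$, then $f_0$ contributes nothing. Otherwise $\phi$ contributes $O(h^\alpha)$, because either $\phi^{(m)}$ vanishes at both points or they are at least $|J|/3$ apart. Hence

$$[f_\sigma]\le\max\{L[g],\,[f_0]+O(h^\alpha)\}.$$

Moreover $\min f_\sigma\ge\min f_0-O(a)$ and $\int f_\sigma=1+O(Mah)=1+o(a)$. The inequalities $[g]<1$, $[f_0]<L$ and $\min f_0>b$ are strict, so $\bar f_\sigma\in\Sigma$ for large $n$.

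Finally $\|\bar f_\sigma-f_\sigma\|_\infty=o(a)$, while $|f_\sigma(x_j)-f_{\sigma'}(x_j)|=2ag(0)$ if $\sigma_j\neq\sigma'_j$. Since $g(0)>A-\varepsilon$, the second assertion follows. ∎

Now let $\nu=n/\theta$. Let $Q_\sigma$ be the law of $(N,X_1,\dots,X_N)$, where $N$ is Poisson with mean $\nu\int f_\sigma$ and, given $N$, the $X_i$ are independent with density $\bar f_\sigma$. Define $Q_0$ in the same way from $f_0$, and write $E_0$ for its expectation.

Under $Q_0$ the points form a Poisson process of intensity $\nu f_0$. We use two basic facts about it (see [4]). Its restrictions to disjoint sets are independent. For bounded $v$, the sum $\sum_{i\le N}v(X_i)$ has mean $\nu\int vf_0$ and variance $\nu\int v^2f_0$.

With $v_j=\phi_j/f_0$, disjointness of the supports gives

$$\frac{dQ_\sigma}{dQ_0}=\prod_{j=1}^M\Lambda_j^{\sigma_j},\qquad\Lambda_j^\pm=e^{\mp\nu\int\phi_j}\prod_{i\le N}\big(1\pm v_j(X_i)\big),$$

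where the superscript is a sign, not a power. Under $Q_0$ the pairs $(\Lambda_j^+,\Lambda_j^-)$ are independent. Each $\Lambda_j^\pm$ is itself a likelihood ratio and has mean $1$.

**Lemma 5.** *For large $n$, any pairwise disjoint events $G_\sigma$ satisfy*
$$2^{-M}\sum_\sigma Q_\sigma(G_\sigma)\le\exp(-Mh^\theta/4).$$

**Proof.** By disjointness and independence, the left side is at most

$$2^{-M}E_0\max_\sigma\prod_j\Lambda_j^{\sigma_j}=\prod_j\tfrac12E_0\max(\Lambda_j^+,\Lambda_j^-)=\prod_j\Big(1-\tfrac12E_0\min(\Lambda_j^+,\Lambda_j^-)\Big).\tag{12}$$

Put $\kappa=\|g\|_2^2/\theta^2$, so that $\kappa<\theta$. We have $\|v_j\|_\infty=O(a)\to0$, and Lemma 3 and (8) give

$$\nu\int v_j^2f_0\le\frac{na^2h\|g\|_2^2}{\theta^2B}\sim2\kappa\ell.$$

Consequently

$$E_0\log\Lambda_j^\pm=\nu\int\big(\log(1\pm v_j)\mp v_j\big)f_0\ge-(\kappa+o(1))\ell,$$

$$\operatorname{Var}_0\log\Lambda_j^\pm=\nu\int\log^2(1\pm v_j)\,f_0=O(\ell).$$

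By Chebyshev's inequality, $Q_0(\log\Lambda_j^\pm<-\theta\ell)=O(1/\ell)$. So for large $n$, with probability at least $1/2$, both $\Lambda_j^+$ and $\Lambda_j^-$ are at least $e^{-\theta\ell}=h^\theta$. Each factor in (12) is then at most $1-h^\theta/4$. ∎

**Proof of Theorem 1: the lower bound.** Given an estimator $\hat f_n$, put

$$G_\sigma=\big\{N\ge n,\ \ \|\hat f_n(X_1,\dots,X_n)-\bar f_\sigma\|_\infty\le(A-\varepsilon)a\big\}.$$

These events are disjoint by Lemma 4. The mean of $N$ under $Q_\sigma$ is asymptotic to $n/\theta$, so $Q_\sigma(N\ge n)\ge1/2$ for large $n$. Given $N\ge n$, the first $n$ points are a sample from $\bar f_\sigma$. Lemma 5 therefore yields

$$\min_\sigma P_{\bar f_\sigma}\big(\|\hat f_n-\bar f_\sigma\|_\infty\le(A-\varepsilon)a\big)\le2\exp(-Mh^\theta/4).$$

The right side does not depend on $\hat f_n$, and it tends to zero because $Mh^\theta\ge e^{(1-\theta)\ell}/\ell$. Since all $\bar f_\sigma$ lie in $\Sigma$, and $w$ is nonnegative and nondecreasing, (8) gives

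$$r_n\ge(1-o(1))\,w\big((A-\varepsilon)a/\psi_n\big)\longrightarrow w\big(C(A-\varepsilon)/A\big).$$

Letting $\varepsilon\to0$ gives $\liminf r_n\ge w(C)$. Together with Section 3, this proves (3). ∎
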